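# An Optimal Front-Door Set for Continuous Treatments, and a Complete Test of Variance Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raichev, Dechter, Tian and Ihler (2026) showed that pruning variables that are conditionally independent of the outcome from a front-door set cannot increase its asymptotic variance. We show that for a continuous treatment the independence hypothesis is unnecessary, provided the smaller set is valid. More generally, one d-separation is necessary and sufficient for dominance between any two front-door sets, nested or not. Whenever a front-door set exists, an optimal one exists and can be found in linear time, even with hidden variables. We also compare front-door with back-door sets. For finite-valued treatments, the same d-separation characterizes dominance up to an additive overlap constant. The results assume a bounded outcome and an observed density that is bounded, bounded away from zero, and continuous in the treatment. Competing front-door sets use the same baseline covariates, if any.

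## The Problem

We are given a causal diagram and observational samples, and we want to estimate $\psi(x^*)=\mathbb E[Y\mid do(X=x^*)]$. Several front-door sets may identify this quantity. Can the diagram tell us which has the smallest asymptotic variance?

For discrete $X$, Raichev et al. (2026) give a pruning rule for nested sets (Theorem 1 below). They also point out three obstacles:

- The back-door rule for adding variables fails for front-door sets.
- Their rule does not compare disjoint sets.
- Their rule does not compare a front-door set with a back-door set.

This paper addresses all three when $X$ is continuous, as a dose or a price is.

## Motivating Example

Take the chain $X\to V_1\to V_2\to Y$, with a hidden common cause of $X$ and $Y$, and let $X$ be uniform on $[0,1]$. Suppose that:

- $V_1=\pm1$, with $\mathbb E[V_1\mid X=x^*]=0$;
- $V_2$ is $V_1$ times an independent sign with mean $\rho\in(0,1)$;
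- $\mathbb E[Y\mid do(v_2)]=\frac12+\theta v_2$, with $\theta\neq0$.

Lemma 3 below gives these asymptotic variances, up to a common smoothing constant:

| Front-door set | $\{V_1,V_2\}$ | $\{V_2\}$ | $\{V_1\}$ |
|---|---|---|---|
| Variance | $\theta^2$ | $\theta^2$ | $\rho^2\theta^2$ |

The known rule prunes $\{V_1,V_2\}$ to $\{V_2\}$, which gains nothing at this order. The set next to the treatment is better by the unbounded factor $\rho^{-2}$.

## Background

**Structural causal model.**

- $\mathcal G$ is a DAG on the observed variables and on hidden root variables. Each variable is a function of its parents and its own independent noise.
- $X$ is one vertex, possibly vector-valued, and is an ancestor of $Y$. Every vertex is its own ancestor.
- $\mathcal G_{\overline X}$ omits the edges into $X$, and $\mathcal G_{\underline X}$ omits the edges out of $X$. The graph $\mathcal H$ omits $X$ altogether.
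- $V_x$ is the value of $V$ under $do(X=x)$. These values form a structural causal model on $\mathcal H$.

**Regular models.** All models below satisfy the following conditions.

- $Y\in[0,1]$.
- $X$ is finite-valued (counting measure) or continuous on $[0,1]^d$ (Lebesgue measure).
- The observed law has a density, with respect to a product of finite measures, that lies between two positive constants. For continuous $X$, this density is continuous in $x$.

The other state spaces are arbitrary standard Borel spaces and may vary with the model. Integrals are taken against the reference measures.

**Front-door adjustments.** Fix a set $W$ of observed non-descendants of $X$. Raichev et al. use $W=\emptyset$. An observed set $Z$, disjoint from $W\cup\{X,Y\}$, is a *front-door set* if

- (G1) $X\perp Z\mid W$ in $\mathcal G_{\underline X}$, and
- (G2) $X\perp Y\mid W,Z$ in $\mathcal G_{\overline X}$.

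For $W=\emptyset$ this is the generalized criterion of Wu and Robeva (2026), as formulated by Freni, Henckel and Weichwald (2026). It includes every set satisfying Pearl's criterion (Freni et al., Proposition 3.3).

Write $p(x\mid w)$ and $f(z\mid x,w)$ for the conditional densities of $X$ and $Z$, and define
$$\mu_Z(x,z,w)=\mathbb E[Y\mid x,z,w],\qquad \xi_Z(z,w)=\int\mu_Z(x,z,w)\,p(x\mid w)\,dx,$$
$$\psi(x,w)=\int\xi_Z(z,w)f(z\mid x,w)\,dz,\qquad \psi(x)=\mathbb E\,\psi(x,W).$$
Lemma 4 shows that $\psi(x)=\mathbb EY_x$ for almost every $x$. For continuous $X$, the query refers to this continuous version of the dose–response curve.

For a bounded, possibly signed weight $q$, put $\Psi_q=\int q(x)\psi(x)\,dx$. Let $\sigma_q^2(Z)$ be the variance of its influence function in the nonparametric model for $(W,X,Z,Y)$. For discrete $X$, $W=\emptyset$ and $q=\mathbf 1_{\{x^*\}}$, this is the variance $\sigma^2_{x^*}(Z)$ studied by Raichev et al.

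**Back-door adjustments.** A *back-door set* is a set $W'$ of observed non-descendants of $X$ with $X\perp Y\mid W'$ in $\mathcal G_{\underline X}$. Its estimand is $\mathbb E[\mathbb E(Y\mid X=x,W')]$.

The known rules below concern discrete treatments.

**Lemma 1 [Smucler et al. 2022].** *Adding $A$ to a back-door set $B$ preserves validity and cannot increase the variance if $X\perp A\mid B$.*

**Lemma 2 [Smucler et al. 2022].** *Removing $B$ from a back-door set $A\sqcup B$ preserves validity and cannot increase the variance if $Y\perp B\mid X,A$.*

**Theorem 1 [Raichev et al. 2026].** *If $A\sqcup B$ is a front-door adjustment set and $Y\perp B\mid X,A$, then so is $A$, and*
$$\sigma^2_{x^*}(A\cup B)-\sigma^2_{x^*}(A)=\mathbb E\Big[\operatorname{Var}(Y\mid X,A)\operatorname{Var}\Big(\tfrac{f(A,B\mid x^*)}{f(A,B\mid X)}\,\Big|\,X,A\Big)\Big].$$

**Other work.** Freni et al. (2026) characterize all sets for which the front-door formula is identifying, and name efficient selection among them as a motivation. Van der Zander, Mohammadi and Liśkiewicz (2026) find minimal such sets in linear time. With hidden variables and discrete treatments, an optimal back-door set need not exist, and deciding whether it does is coNP-complete (Kim et al. 2026). For discrete treatments, neither front-door nor back-door estimation is always more efficient (Gorbach et al. 2023). The idea that mediators reduce variance when there are many actions appears in Saito and Joachims (2022).

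## Our Contribution

Define
$$\omega_Z=\frac{\int q(x)f(Z\mid x,W)\,dx}{f(Z\mid X,W)},\qquad \Gamma_Z=\operatorname*{ess\,sup}_{x,x',z,w}\frac{f(z\mid x',w)}{f(z\mid x,w)},$$
$$\eta_Z=\iint q(x)f(z\mid x,W)\,\mu_Z(X,z,W)\,dz\,dx.$$
The next lemma uses the influence function of Fulcher et al. (2020), with a general weight in place of a point mass.

**Lemma 3 (variance split).** *In a regular model, for any observed set $Z$ disjoint from $W\cup\{X,Y\}$,*
$$\sigma_q^2(Z)=\int q(x)^2v_x(Z)\,dx+R_q(Z)+\operatorname{Var}\eta_Z,\tag{1}$$
*where*
$$v_x(Z)=\mathbb E\,\frac{\operatorname{Var}(\xi_Z(Z,W)\mid X=x,W)}{p(x\mid W)},\qquad R_q(Z)=\mathbb E[\omega_Z^2\operatorname{Var}(Y\mid X,W,Z)]\le\frac{\Gamma_Z\|q\|_1^2}{4}.$$
*Let $X$ be continuous and $x^*$ an interior point. Let $q_h(x)=h^{-d}K((x-x^*)/h)$, where $K$ is bounded, has compact support and integrates to one. Then, as $h\to0$,*
$$h^d\sigma^2_{q_h}(Z)\to\|K\|_2^2\,v_{x^*}(Z).$$

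Thus $v_{x^*}(Z)$ is the asymptotic variance constant for a continuous treatment. Theorem 5 gives an estimator of $\psi(x^*)$ with this limiting variance. The back-door counterpart is the known constant (Kennedy et al. 2017)
$$v_x^{bd}(W')=\mathbb E\big[\operatorname{Var}(Y\mid X=x,W')/p(x\mid W')\big].$$

We say that $Z$ **dominates** $Z'$ for continuous treatments, written $Z\preccurlyeq_c Z'$, if $v_x(Z)\le v_x(Z')$ for every $x$ in every regular model with continuous $X$.

**Theorem 2 (complete dominance test).** *Let $Z,Z'$ be front-door sets for the same $W$, and put $S=Z'\cap\operatorname{An}_{\mathcal H}(W\cup Z\cup\{Y\})$. Then $Z\preccurlyeq_c Z'$ if and only if*
$$Y\perp Z\setminus Z'\mid W,S\quad\text{in }\mathcal H.\tag{$\star$}$$
*More precisely:*

**(a)** *If $(\star)$ holds, then in every regular model, with discrete or continuous $X$, and for all $x$ and $q$,*
$$v_x(Z)\le v_x(Z'),\qquad \sigma_q^2(Z)\le\sigma_q^2(Z')+\Gamma_Z\|q\|_1^2/4.\tag{2}$$

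**(b)** *If $(\star)$ fails, there are regular models with continuous $X$ along which $v_x(Z)\to1/4$ and $v_x(Z')\to0$. There are also regular models with binary $X$ and $\Gamma_Z=1$ along which $\sigma^2_{x^*}(Z)-\sigma^2_{x^*}(Z')\to\infty$.*

**(c)** *Any $A\subseteq Z'$ with $Y\perp Z'\setminus A\mid X,W,A$ in $\mathcal G$ is a front-door set. In every regular model $v_x(A)=v_x(Z')$, and*
$$\sigma_q^2(Z')-\sigma_q^2(A)=\mathbb E\big[\operatorname{Var}(Y\mid X,W,A)\operatorname{Var}(\omega_{Z'}\mid X,W,A)\big].$$

Part (c) contains the identity of Theorem 1 for regular models. It shows that the gain from that theorem lies entirely in the bounded term $R_q$. Parts (a) and (b) decide the comparison of the term that diverges as the intervention concentrates.

**Corollary 1.**

1. *If $Z\subseteq Z'$ are front-door sets, then $Z\preccurlyeq_c Z'$. No independence hypothesis is needed.*
2. *If $W=\emptyset$ and $Z,Z'$ satisfy Pearl's criterion, then $Z\preccurlyeq_c Z'$ if and only if $Z'$ meets every directed path from $Z$ to $Y$.*

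For continuous treatments, the front-door analogue of Lemma 1 therefore holds with the inequality reversed.

**Theorem 3 (optimal set).** *Suppose a front-door set exists for $W$. Algorithm 1 below returns, in linear time, a front-door set $Z^*$ that satisfies $(\star)$, and hence (2), against every front-door set $Z'$. Every front-door set that is optimal for $\preccurlyeq_c$ contains $Z^*$.*

*If $W=\emptyset$, then $Z^*$ satisfies (2) against every set for which the front-door formula is identifying, including those that violate (G1).*

**Theorem 4 (front-door versus back-door).** *Let $Z$ be a front-door set for $W$, and let $W'\supseteq W$ be a back-door set. Consider regular models with continuous $X$.*

**(a)** *If $Z\cap W'=\emptyset$ and $Z\perp W'\setminus W\mid W$ in $\mathcal H$, then $v_x(Z)\le v^{bd}_x(W')$ for all models and all $x$.*

**(b)** *If $W=\emptyset$ and $Z\subseteq\operatorname{An}(Y)$, the condition in (a) is also necessary.*

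**(c)** *The back-door set never dominates $Z$.*

The condition in (a) is automatic when $W'=W$. By (G1), it is also automatic when $W=\emptyset$ and $W'$ consists of ancestors of $X$.

## Examples

**The chain.** Every directed path from $V_1$ to $Y$ meets $V_2$, while the path $V_2\to Y$ misses $V_1$. So $\{V_1\}\preccurlyeq_c\{V_2\}$, and the reverse fails. This compares two disjoint sets.

**An optimum outside Pearl's criterion.** Take $W=\emptyset$ and
$$X\to V_1\to V_2\to V_3\to V_4\to Y,\qquad X\to V_4,\qquad V_2\to Y,\qquad X\leftrightarrow Y.\tag{3}$$
The set $\{V_2,V_4\}$ satisfies Pearl's criterion, but Algorithm 1 returns the larger set $Z^*=\{V_1,V_3,V_4\}$.

1. $Y\perp\{V_1,V_3\}\mid V_2,V_4$ in $\mathcal H$, so $Z^*\preccurlyeq_c\{V_2,V_4\}$.
2. The reverse test fails because of the edge $V_2\to Y$.

A set of minimum size therefore need not be optimal.

## Limitations

**Discrete treatments.** We do not characterize exact dominance for finite-valued $X$, and the additive term in (2) cannot be deleted. In the chain, let $X$ be binary, let $V_1$ depend on $X$, and let $Y$ be independent noise. Then $\omega_{\{V_1\}}=\omega_{\{V_1,V_2\}}$, so (1) and Theorem 2(c) give
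$$\sigma^2_{x^*}(\{V_1\})=\sigma^2_{x^*}(\{V_1,V_2\})>\sigma^2_{x^*}(\{V_2\}).$$
The bound (2) is most useful for rare treatment values, since the leading term scales as $1/p(x^*)$ and $\Gamma_Z$ does not.

**The covariates are held fixed.** A jointly optimal pair $(W,Z)$ need not exist. Add an observed root $V_0\to V_2$ to (3). Consider two models built from fair signs, with $Y$ rescaled to $[0,1]$, and made regular as in the proof of Theorem 2(b).

- Let $Y=V_4=V_3=V_2=V_0$. Every front-door set contains $V_4$, so every pair with $W=\emptyset$ has $v\to1/4$. The pair $(\{V_0\},\{V_2,V_4\})$ has $v\to0$.
- Let $Y=V_2=V_0V_1$, with $V_0,V_1,V_3,V_4$ independent. Every front-door set contains $V_1$ or $V_2$, so every pair with $W=\{V_0\}$ has $v\to1/4$. The pair $(\emptyset,\{V_1,V_3,V_4\})$ has $v\to0$.

**Estimands only.** As in Theorem 1, we compare nonparametric estimands. An estimator that exploits further constraints of the diagram may do better.

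## Algorithms

**Algorithm 1: the optimal set.**

1. Let $N=\operatorname{An}_{\mathcal G_{\overline X}}(W\cup\{Y\})$. Moralize $\mathcal G_{\overline X}[N]$ and delete $W$. Call the result $\mathcal M$.
2. Let $L$ consist of the observed vertices $V\notin\{X,Y\}$ of $\mathcal M$ with $X\perp V\mid W$ in $\mathcal G_{\underline X}$.
3. Let $C_X$ be the component of $X$ in $\mathcal M-L$. If $Y\in C_X$, report that no front-door set exists.
4. Let $\partial C_X\subseteq L$ be the neighbors of $C_X$. Let $C_Y$ be the component of $Y$ in $\mathcal M-\partial C_X$.
5. Return the set $Z^*$ of neighbors of $C_Y$.

This is the minimal-separator construction of Tian, Paz and Pearl (1998). For $W=\emptyset$ it is Algorithm 2 of van der Zander et al. (2026), who prove that the output is a minimal front-door set. What is new here is its statistical optimality. Smucler et al. (2022) use the opposite extreme, the separator nearest the outcome, for back-door adjustment.

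**Algorithm 2: the binned plug-in estimator.**

1. Partition $[0,1]^d$ into cubes $I_j$ of side $h$, with $1/h$ an integer. Let $I^*$ be the cube containing $x^*$.
2. Let $\bar Y_{jzw}$ be the mean outcome in the cell $(I_j,z,w)$.
3. With empirical frequencies and the convention $0/0=0$, return
$$\hat\psi_Z=\sum_w\hat P(w)\sum_z\hat P(z\mid I^*,w)\sum_j\hat P(I_j\mid w)\,\bar Y_{jzw}.$$

**Theorem 5.** *Let $Z$ be a front-door set in a regular model with continuous $X$ and finite-valued $W,Z$. Suppose the density is uniformly $\beta$-Hölder in $x$, with $0<\beta\le1$. For $n$ independent samples, if $nh^d/\log n\to\infty$ and $nh^{d+4\beta}\to0$, then*
$$\sqrt{nh^d}\,\big(\hat\psi_Z-\psi(x^*)-b_h\big)\Rightarrow\mathcal N\big(0,v_{x^*}(Z)\big).$$
*The bias $b_h=O(h^\beta)$ is the same for every front-door set.*

The conditions allow the usual bandwidth $h\asymp n^{-1/(2\beta+d)}$. At that bandwidth, the choice of front-door set affects the limit only through $v_{x^*}$.

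## Conclusion

For continuous treatments in regular models, with fixed covariates:

- One d-separation decides dominance between any two front-door sets.
- The minimal valid separator nearest the treatment is optimal.
- Front-door adjustment dominates back-door adjustment for the same covariates whenever both are valid.

## Appendix: Proofs

We use the global Markov property and the moralization criterion for d-separation (Lauritzen 1996). We also use the weak union, composition and intersection properties of d-separation (Pearl 1988).

### Proof of Lemma 3

Perturb the density of $(W,X,Z,Y)$ by the factor $1+tg$, with $g$ bounded and of mean zero. We have $\Psi_q=\mathbb E\eta_Z$. Differentiating at $t=0$ through $\mu_Z$, through $f$, and through the law of $(X,W)$ gives, respectively, the three terms of $\mathbb E[\varphi g]$, where
$$\varphi=\omega_Z\,(Y-\mu_Z)+\frac{q(X)}{p(X\mid W)}\big(\xi_Z(Z,W)-\psi(X,W)\big)+(\eta_Z-\Psi_q).$$
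Boundedness justifies differentiating under the integrals.

The first term has mean zero given $(W,X,Z)$. The second is a function of these variables and has mean zero given $(W,X)$. The third is a function of $(W,X)$. The terms are therefore orthogonal, which proves (1).

We have $|\omega_Z|\le\Gamma_Z\|q\|_1$ and $\mathbb E|\omega_Z|\le\|q\|_1$. Conditional variances of $Y$ are at most $1/4$, so the bound on $R_q$ follows. Also $|\eta_Z|\le\|q\|_1$.

Since $\|q_h\|_1\le\|K\|_1$, the last two terms of (1) stay bounded as $h\to0$. Dominated convergence shows that $x\mapsto v_x(Z)$ is continuous. Hence
$$h^d\int q_h(x)^2v_x(Z)\,dx=\int K(u)^2v_{x^*+hu}(Z)\,du\to\|K\|_2^2v_{x^*}(Z).\qquad\blacksquare$$

The same calculation with $Z=\{Y\}$, so that $\mu_Z=\xi_Z=Y$, gives $v_x^{bd}$.

### The leading term is an explained variance

**Lemma 4.** *Let $Z$ be a front-door set in a regular model. For almost every $x$, the law of $Z_x$ given $(X,W)$ has density $f(\cdot\mid x,W)$, and*
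$$\mathbb E[Y_x\mid X,W,Z_x]=\mu_Z(X,Z_x,W).$$
*Consequently $\eta_Z=\int q(x)\mathbb E[Y_x\mid X,W]\,dx$ does not depend on $Z$. Moreover, for almost every $x$,*
$$\xi_Z(Z_x,W)=\mathbb E[Y_x\mid W,Z_x],\qquad \psi(x,W)=\mathbb E[Y_x\mid W],$$
$$v_x(Z)=\mathbb E\,\frac{\operatorname{Var}\big(\mathbb E[Y_x\mid W,Z_x]\mid W\big)}{p(x\mid W)}.\tag{4}$$

*Proof.* We use node splitting (Richardson and Robins 2013) and a regime indicator (Dawid 2002). Form $\mathcal G^s$ by moving the outgoing edges of $X$ to a new root $\tilde X$. Form $\mathcal G^+$ from it by adding a root $F$ and the edges $X\to\tilde X\leftarrow F$. We claim that, in $\mathcal G^+$,
$$Z\perp\{X,F\}\mid W,\tilde X,\qquad\quad Y\perp\{\tilde X,F\}\mid X,W,Z.\tag{5}$$

For the first statement, moralize the relevant ancestral graph and delete $\tilde X$. What remains is the moral graph that tests (G1), together with the pendant edge $F-X$.

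For the second, work first in $\mathcal G^s$.

- No descendant of the root $\tilde X$ lies in $W\cup\{X\}$, so $X\perp\tilde X\mid W$.
- With (G1), this gives $X\perp Z\cup\{\tilde X\}\mid W$. Weak union gives $X\perp\tilde X\mid W,Z$.
- Since $X$ is a sink, (G2) gives $Y\perp\tilde X\mid W,Z$.
- Composition and weak union now give $Y\perp\tilde X\mid X,W,Z$.

In $\mathcal G^+$, any path from $Y$ to $F$ first reaches $\tilde X$. A path that reaches $\tilde X$ through the new edge from $X$ is blocked at $X$. No old collider becomes open, because $X$ is already conditioned on. This proves (5).

Now let $F$ be a fair bit. Put $\tilde X=X$ if $F=0$, and let $\tilde X$ be an independent uniform draw if $F=1$. The first regime gives the observed law. The second, given $\tilde X=x$, gives the law of $(X,W,Z_x,Y_x)$.

By (5), the two regimes share one conditional law of $Z$, depending only on $(\tilde X,W)$. They also share one regression of $Y$, depending only on $(X,W,Z)$. By positivity in the first regime, these equal $f$ and $\mu_Z$ almost everywhere for the reference measures. In the second regime $(\tilde X,W)$ has an absolutely continuous law, so $f$ applies there. Then $(X,W,Z)$ also has an absolutely continuous law, so $\mu_Z$ applies too.

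This proves the first two assertions. The rest follow by integrating out $X$ or $Z_x$, which are independent given $W$. ∎

The argument for the law of $Z_x$ uses only (G1). Applied to $\{Y\}$ and a back-door set $W'$, it shows that $Y$ given $(X=x,W')$ has the law of $Y_x$ given $W'$, for almost every $x$.

### Proof of Theorem 2

**(a)** Since $Z\cap Z'\subseteq S$, condition $(\star)$ gives $\mathbb E[Y_x\mid W,S_x,Z_x]=\mathbb E[Y_x\mid W,S_x]$. Two applications of conditional Jensen's inequality yield
$$\operatorname{Var}(\mathbb E[Y_x\mid W,Z_x]\mid W)\le\operatorname{Var}(\mathbb E[Y_x\mid W,S_x]\mid W)\le\operatorname{Var}(\mathbb E[Y_x\mid W,Z'_x]\mid W).$$
By (4), $v_x(Z)\le v_x(Z')$ for almost every $x$. This means every $x$ in the discrete case, and extends to every $x$ by continuity otherwise. Since $\eta_Z=\eta_{Z'}$ and $R_q(Z')\ge0$, Lemma 3 gives the second inequality in (2).

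**(b)** We use a parity construction, a standard device for showing that open paths carry dependence. Choose a path in $\mathcal H$ from some $V\in Z\setminus Z'$ to $Y$ that is open given $W\cup S$.

Each vertex of the path is an ancestor of an endpoint or of a collider, so it lies in $\operatorname{An}_{\mathcal H}(W\cup Z\cup\{Y\})$. Hence the only vertices of the path that can lie in $W\cup Z'$ are its colliders $c_1,\dots,c_k$, where possibly $k=0$. For each $c_i$, choose a directed *route* in $\mathcal H$ that ends at its first vertex in $W\cup Z\cup\{Y\}$. A route may have length zero. Let $J$ index the routes that end at $Y$.

The colliders divide the path into segments $0,\dots,k$, starting at $V$. Each segment has a unique source. Define a model as follows.

- The source of segment $i$ draws a fair sign $\varepsilon_i$. The other vertices of that segment, except the colliders, copy it.
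- The collider $c_i$ computes $\gamma_i=\varepsilon_{i-1}\varepsilon_i$. This sign is passed along its route as an extra coordinate.
- The vertex $Y$ computes $b=\varepsilon_k\prod_{i\in J}\gamma_i$. For $0<\delta<1/2$, it takes the value
$$Y=(1-\delta)\frac{1+b}2+\delta\,\frac{1+\varepsilon_k}2.$$
A child of $Y$ on the path can recover $\varepsilon_k$ from this value.
- $X$ is uniform, ignores its parents, and is ignored by its children. All remaining vertices are independent fair signs.

Since $\prod_i\gamma_i=\varepsilon_0\varepsilon_k$, we have $b=\varepsilon_0\prod_{i\notin J}\gamma_i$. Thus $(W,Z)$ determines $b$. In contrast, $(W,Z')$ holds only some of the $\gamma_i$ and irrelevant independent signs. The signs $\varepsilon_0,\gamma_1,\dots,\gamma_k$ are independent and fair, so $b$ is independent of $(W,Z')$.

To make the model regular, let each observed vertex other than $X$, independently with probability $\delta$, replace its value by a uniform element of its finite range. For any set $T$, the quantity $\mathbb E\operatorname{Var}(Y\mid T)$ is the minimum of $\mathbb E(Y-g(T))^2$ over $[0,1]$-valued $g$. It therefore differs by $O(\delta)$ from its value in the model with no replacements and outcome $(1+b)/2$.

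Because $X$ is uniform and independent of everything else,
$$v_x(T)=\mathbb E\operatorname{Var}(Y\mid W)-\mathbb E\operatorname{Var}(Y\mid W,T)\qquad\text{for }T=Z,Z'.$$
As $\delta\to0$, this tends to $1/4$ for $Z$ and to $0$ for $Z'$.

Finally, fix $\delta$ so that $\Delta=v_x(Z)-v_x(Z')>0$, and replace $X$ by an independent binary variable. Then $\Gamma_Z=1$ and $\omega_Z=\omega_{Z'}=1$. By (1),
$$\sigma^2_{x^*}(Z)-\sigma^2_{x^*}(Z')=\Delta\,\big(1/p(x^*)-1\big),$$
which diverges as $p(x^*)\to0$.

**(c)** The set $A$ inherits (G1). The assumed separation also holds in the subgraph $\mathcal G_{\overline X}$. Combining it with (G2) for $Z'$ by the intersection property gives (G2) for $A$.

The conditional mean and variance of $Y$ are the same given $(X,W,A)$ as given $(X,W,Z')$. Hence $\xi$, $v_x$ and $\eta$ agree for the two sets. Integrating out $Z'\setminus A$ gives $\mathbb E[\omega_{Z'}\mid X,W,A]=\omega_A$. Subtracting the two instances of (1) proves the identity. ∎

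### Proof of Corollary 1

In part 1, $Z\setminus Z'$ is empty, so $(\star)$ holds.

For part 2, (G1) implies that directed paths from $Z$ avoid $X$. A directed path from $Z$ to $Y$ that misses $Z'$ therefore violates $(\star)$.

For the converse, let $T(Z)$ be the set of vertices with a directed path to $Y$ in $\mathcal H-Z$. Pearl's criterion requires $Z\perp Y\mid X$ after the edges out of $Z$ are deleted. Hence $T(Z)$ contains no $\mathcal H$-ancestor of $Z$. The same holds for $Z'$.

If $Z'$ meets every directed path from $Z$ to $Y$, then $T(Z')$ avoids $Z$, so $T(Z')\subseteq T(Z)$. Thus $T(Z')$ contains no $\mathcal H$-ancestor of $Z\cup Z'$. Within $\operatorname{An}_{\mathcal H}(Z\cup\{Y\})$, every child of a vertex of $T(Z')$ therefore lies in $T(Z')$. Every parent lies in $T(Z')\cup S$. So $S$ separates $T(Z')$ from the rest of the moral graph, which gives $(\star)$. ∎

### Proof of Theorem 3

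*Validity.* By moralization, a subset of $N\setminus(W\cup\{X,Y\})$ is a front-door set exactly when it lies in $L$ and separates $X$ from $Y$ in $\mathcal M$.

Let $Z'$ be any front-door set. The graph $\mathcal M$ is a subgraph of the moral graph that tests (G2) for $Z'$. Hence $S=Z'\cap N$ is a subset of $L$ that separates $X$ from $Y$ in $\mathcal M$. In particular $Y\notin C_X$, and then $X\notin C_Y$. The neighbors of $C_Y$ lie in $\partial C_X\subseteq L$ and separate $Y$ from $X$. So $Z^*$ is a front-door set.

*Optimality.* Suppose a path in $\mathcal M-S$ joins some $V\in Z^*\setminus Z'$ to $Y$. The vertex $V$ is adjacent to $C_X$, and $C_X$ avoids $S$. Then $X$ is joined to $Y$ in $\mathcal M-S$, a contradiction. Now $\operatorname{An}_{\mathcal H}(W\cup Z^*\cup\{Y\})=N\setminus\{X\}$, and the moral graph of this set with $W$ deleted is $\mathcal M-X$. This proves $(\star)$.

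*Containment.* Suppose also that $Z'\preccurlyeq_c Z^*$. By Theorem 2, $Z^*$ separates $S\setminus Z^*$ from $Y$ in $\mathcal M-X$. So $S$ avoids $C_Y$ as well as $C_X$. Each vertex of $Z^*$ is adjacent to both components, so it must lie in the separator $S$.

*Running time.* One d-separation search finds $L$. As in van der Zander et al. (2026), represent the clique formed by each vertex and its parents by an auxiliary hub adjacent to all of them. Hubs are never deleted. The resulting graph has linear size, and steps 3–5 are graph searches in it.

*All identifying sets.* Let $W=\emptyset$. Here we use Corollary 4.11 of Freni et al. (2026):

> Suppose the front-door formula for a set equals $P(y\mid do(x))$ in all causal models of $\mathcal G$ with positive density. Then the set can be reduced to one satisfying (G1) and (G2) by deleting one vertex $V$ at a time. If $A$ is the set remaining after a deletion, then either $Y\perp V\mid X,A$ or $X\perp V\mid A$ in $\mathcal G$.

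In the first case $\mu_{A\cup\{V\}}=\mu_A$, so $v_x$ and $\eta$ are unchanged.

In the second case $f(a,v\mid x)=f(a\mid x)f(v\mid a)$. Hence
$$\mu_A(x,a)=\int\mu_{A\cup\{V\}}(x,a,v)f(v\mid a)\,dv.$$
So $\eta$ is unchanged and $\xi_A=\mathbb E[\xi_{A\cup\{V\}}\mid X,A]$. By Jensen's inequality, $v_x$ does not increase.

Every identifying set therefore has $v_x\ge v_x(Z^*)$ and the same $\eta$ as $Z^*$. Lemma 3 gives (2). ∎

### Proof of Theorem 4

**(a)** By continuity it suffices to treat almost every $x$. Put
$$D=\mathbb E[Y_x\mid W,Z_x]-\mathbb E[Y_x\mid W],\qquad \pi=p(x\mid W),\qquad\pi'=p(x\mid W').$$
The hypothesis makes $Z_x$ independent of $W'$ given $W$. Hence $\mathbb E[D\mid W']=0$ and $\mathbb E[D^2\mid W']=\mathbb E[D^2\mid W]$. Also $\mathbb E[\pi'\mid W]=\pi$. By Lemma 4, the remark after it, and the Cauchy–Schwarz inequality,
$$v_x(Z)=\mathbb E\frac{D^2}{\pi}=\mathbb E\frac{D\,(Y_x-\mathbb E[Y_x\mid W'])}{\pi}\le\Big(\mathbb E\frac{D^2\pi'}{\pi^2}\Big)^{1/2}v_x^{bd}(W')^{1/2}=\sqrt{v_x(Z)\,v_x^{bd}(W')}.$$

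**(b)** If the condition fails, some $V\in Z$ and $V'\in W'$ have a common ancestor in $\mathcal H$. Copy a fair bit from that ancestor to $V'$, to $V$, and from $V$ to $Y$. The last path avoids $X$ by (G1). Let all other variables be independent, with $X$ uniform, and make the model regular as in Theorem 2(b). Then $v_x(Z)\to1/4$ and $v_x^{bd}(W')\to0$.

**(c)** If all variables are independent and $Y$ is a fair bit, then $v_x(Z)=0<v_x^{bd}(W')$. ∎

### Proof of Theorem 5

First let $W=\emptyset$. Put $\hat\xi(z)=\sum_j\hat P(I_j)\bar Y_{jz}$ and $\bar\mu_{jz}=\mathbb E[Y\mid X\in I_j,Z=z]$.

Each cell $(I_j,z)$ has probability of order $h^d$. By Chernoff's inequality and a union bound, with probability tending to one all cell counts lie within a factor two of their means. We split $\hat\xi(z)-\xi_Z(z)$ into three errors.

1. On this event, given the cell labels, $\sum_j\hat P(I_j)(\bar Y_{jz}-\bar\mu_{jz})$ has mean zero and variance $O\big(h^{-d}h^{2d}/(nh^d)\big)=O(1/n)$.
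2. The sum $\sum_j(\hat P(I_j)-P(I_j))\bar\mu_{jz}$ is a centered mean of bounded independent variables, so it is $O_P(n^{-1/2})$.
3. Both $\mu_Z$ and $f$ are $\beta$-Hölder in $x$, so
$$\sum_jP(I_j)\bar\mu_{jz}-\xi_Z(z)=\sum_jP(I_j)\frac{\operatorname{Cov}\big(\mu_Z(X,z),f(z\mid X)\mid X\in I_j\big)}{\mathbb E[f(z\mid X)\mid X\in I_j]}=O(h^{2\beta}).$$

Hence $\hat\psi_Z$ is the average of $\xi_Z(Z_i)$ over the samples with $X_i\in I^*$, up to an error $O_P(n^{-1/2}+h^{2\beta})=o_P((nh^d)^{-1/2})$.

The number of these samples is $nh^dp(x^*)(1+o_P(1))$. Given this number, the summands are independent, identically distributed and bounded. Their mean is $\mathbb E[\psi(X)\mid X\in I^*]$, and their variance tends to $\operatorname{Var}(\xi_Z\mid X=x^*)$. The Lindeberg theorem gives the claimed limit. If the limiting variance is zero, Chebyshev's inequality suffices.

For general $W$, condition on the stratum sizes and apply this result in each of the finitely many independent strata. Replacing $\hat P(w)$ by $P(w)$ costs $O_P(n^{-1/2})$. The limiting variance is
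$$\sum_wP(w)^2\,\frac{\operatorname{Var}(\xi_Z\mid x^*,w)}{P(w)\,p(x^*\mid w)}=v_{x^*}(Z),$$
and the bias is
$$b_h=\sum_wP(w)\,\mathbb E[\psi(X,w)\mid X\in I^*,W=w]-\psi(x^*)=O(h^\beta).$$
By Lemma 4, $b_h$ does not depend on $Z$. ∎
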